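# PARAMETRIC MAXIMUM FLOWS IN NETWORKS OF BOUNDED PATHWIDTH HAVE A NEAR-LINEAR NUMBER OF BREAKPOINTS

Claude

*Autonomous unpublished manuscript*

Let the capacities in a network with $n$ vertices be affine functions of one parameter, with no restriction on their slopes or on the position of the parametrized arcs. For networks of treewidth $w$, the maximum flow value is known to have $n^{O(w)}$ linear pieces. We prove that for every fixed *pathwidth* it has only $n(\log n)^{O(1)}$ pieces, and that all of them can be computed with $n(\log n)^{O(1)}$ arithmetic operations. The exponent of the logarithm depends on the width. The result follows from a general theorem on parametric shortest paths in layered graphs with layers of bounded size. The bound cannot be lowered to $O(n)$, even for pathwidth one. Nor does it extend to treewidth, where $n^{\Omega(w)}$ pieces occur. Widths are measured after deleting the source and the sink.

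*Keywords:* parametric maximum flow, parametric shortest path, pathwidth, dynamic programming

*Classification:* 90C31, 90C39, 05C21

## 1. INTRODUCTION

Networks that describe a production process are often long and narrow. There are many jobs or time periods, but only a few resources connect one part of the plan with the next. An example is the model of an SMD placement machine given by Cechlárová and Fleiner [4], in which any number of component types compete for a handful of nozzles. Some capacities in such a network depend on a parameter $\lambda$, say the available machine time, and the planner wants to know how the maximum flow value $v(\lambda)$ responds to it.

For affine capacities, $v$ is concave and piecewise linear, and Carstensen [3] showed that it can have exponentially many pieces. The classical remedy is to restrict the position of the parametrized arcs. Gallo, Grigoriadis and Tarjan [9] allow increasing capacities at the source and decreasing ones at the sink. The minimum cuts are then nested, there are $O(n)$ pieces, and all of them are found within the time bound of one push-relabel computation. Extensions appear in [1, 13, 17]. The paper [4] admits an arbitrary set of parametrized arcs, all of capacity $\lambda$. It closes by observing that its counting argument fails for capacities $c_e\lambda$, and by asking for further structures on which the parametric problem is as cheap as one maximum flow.

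We leave the parametrized arcs and their slopes unrestricted and use the narrowness of the network instead. The closest earlier results are those of Fernández-Baca and Slutzki [6], who proved polynomial bounds for parametric problems on graphs of bounded treewidth, and of Eppstein [5], who obtained the exponent $w+2$ for the closure problem, a form of the minimum cut problem, in treewidth $w$. A single critical parameter value can be found quickly on such graphs by parametric search [7]. For the whole function $v$, however, the known exponent grows with the width.

The situation is the same for any dynamic program with $\ell$ stages and $W$ states per stage. Gusfield's halving argument [11] gives $O(\ell^{1+\log_2W})$ pieces for fixed $W$. When $W$ may grow polynomially with $\ell$, an exponent of order $\log W$ is necessary, as shown by Carstensen and by Mulmuley and Shah [14]. Near-linear bounds are known in special cases, such as series-parallel orders and semiorders [5] and directed grids with a bounded number of rows [8]. A survey of the area is given in [15].

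We show that for every fixed $W$ the true exponent is one: there are at most $\ell(\log\ell)^{O(1)}$ pieces. Consequently, in networks of fixed pathwidth, the whole function $v$ can be computed within a polylogarithmic factor of the time needed to read the input. Our exponent of the logarithm grows very rapidly with the width, so the result is an asymptotic one.

Two constructions mark its limits. Pathwidth one already allows $\Omega(n\alpha(n))$ pieces, where $\alpha$ is the inverse Ackermann function. Treewidth $3k-1$ allows $(n/k)^k$ pieces, so for treewidth the exponent must grow linearly.

Section 2 fixes the terminology. The theorem on layered graphs is proved in Section 3. Section 4 applies it to flows and gives the lower bounds, and Section 5 lists what remains open.

## 2. DEFINITIONS AND NOTATION

A *parametric network* is a directed graph $(V,E)$ with source $s$, sink $t$ and capacities $c_\lambda(e)=a_e+\lambda b_e$, which are nonnegative for all $\lambda$ in a given interval. An arc is *parametrized* if $b_e\ne0$. By the max-flow min-cut theorem,

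$$v(\lambda)=\min\{c_\lambda(\delta^+(X)) : s\in X\subseteq V\setminus\{t\}\},$$

where $\delta^+(X)$ is the set of arcs leaving $X$. A *piece* of a piecewise linear function is a maximal interval of positive length on which it is affine. Consecutive pieces meet in a *breakpoint*.

The *inner graph* of the network is the simple undirected graph obtained by deleting $s$ and $t$ and forgetting directions. Its number of vertices is denoted by $n$. For algorithmic purposes we suppose that parallel arcs have been merged.

A *tree decomposition* of a graph assigns vertex sets, called bags, to the nodes of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* is the least possible width, and the *pathwidth* is the least possible width when the tree is a path. For a network, both terms refer to its inner graph.

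A *trellis* of length $\ell$ and width $W$ is a directed graph without parallel edges whose nodes form layers $V_0,\dots,V_\ell$ of size at most $W$. Every edge goes from a layer to the next one and has a cost that is an affine function of $\lambda\in\mathbb R$. Costs may be negative. The *distance* between two nodes is the least cost of a path joining them, regarded as a function of $\lambda$.

Logarithms are binary. We use two elementary facts about intervals. If two families of pairwise disjoint intervals have $p$ and $q$ members, then at most $p+q$ pairs, one from each family, intersect. Likewise, the common refinement of several partitions of the line into intervals has no more members than these partitions have together.

## 3. SHORTEST PATHS IN PARAMETRIZED TRELLISES

Throughout this section, the constants in the $O$-notation depend only on $W$.

**Theorem 3.1.** Let $W\ge2$ and $C=2W^5W!$. In a trellis of width $W$ and length $\ell\ge2$, every finite distance from a node of $V_0$ to a node of $V_\ell$ has $O(\ell\log^C\ell)$ pieces. All these distances can be computed with $O(\ell\log^{C+1}\ell)$ arithmetic operations and comparisons.

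The proof is by induction on the number of nodes through which the shortest paths across a part of the trellis are forced to pass. This is reminiscent of the inductions behind Simon's factorization forests [18]. Where that number does not drop, shortest paths follow locally determined tracks and change track only a bounded number of times. Each change then costs a logarithmic factor, as a change of row does in a thin grid [8].

We first normalize the trellis for the purpose of counting the pieces of one distance. Append a path of cost zero so that $\ell$ becomes a power of two, and put $L=1+\log\ell$. Add nodes and edges so that each layer has exactly $W$ nodes and consecutive layers are completely joined. If the new edges get a large constant cost, the distance is unchanged on a bounded interval meeting the interiors of all its pieces.

Next add $\varepsilon(W+1)^i$ to the cost of the $i$th edge. For small $\varepsilon>0$, every slope of the distance survives. For all but finitely many $\varepsilon$, distinct edge multisets with multiplicities at most $W$ have distinct cost functions. Fix such an $\varepsilon$ and discard the finitely many $\lambda$ at which two of these functions agree. From now on, an *interval* is the set of remaining values in a real interval.

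For each $\lambda$, the cheapest path between two nodes is now unique. We call it a *geodesic*. Geodesics have the following properties.

- **(G1)** Subpaths of geodesics are geodesics. Two geodesics with two common nodes coincide between them.
- **(G2)** The values of $\lambda$ for which a given path is a geodesic form an interval.

A *segment* $I=[a,b]$ consists of the layers $V_a,\dots,V_b$, where $a<b$. Its length is $|I|=b-a$. The *table* of $I$ at $\lambda$ is the set of the $W^2$ geodesics from $V_a$ to $V_b$. By (G2), each table occurs on an interval. The second part of the following lemma is Gusfield's argument [11].

**Lemma 3.2.**

(i) A collection of tables of $I$ has no more members than there are paths in its union.

(ii) If $I$ is a concatenation of $k$ segments whose tables are constant on an interval, then $I$ has $O(k^{1+\log W})$ tables on that interval.

*Proof.* (i) Order the tables by $\lambda$. Each table after the first contains a path that is missing from its predecessor. By (G2), this path belongs to no earlier table.

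(ii) Let $g(k)$ be the largest possible number of geodesics between two fixed end nodes, so $g(1)=1$. Split the concatenation in the middle and fix the node used there. In each half, the geodesics occur on disjoint intervals. Hence $g(k)\le W\big(g(\lceil k/2\rceil)+g(\lfloor k/2\rfloor)\big)$, which gives $g(k)\le(2W)^{\lceil\log k\rceil}$. Now apply (i). □

For $x\in[a,b]$, let $S_I(x)$ be the set of nodes of $V_x$ used by the table of $I$. The *rank* of this table, also called the rank of $I$ at $\lambda$, is

$$\rho_I(\lambda)=\min_{a\le x\le b}|S_I(x)|\in\{1,\dots,W\}.$$

If $H\subseteq I$ and $x\in H$, then (G1) gives

$$S_I(x)\subseteq S_H(x),\qquad\text{and so}\qquad\rho_I(\lambda)\le\rho_H(\lambda).\tag{1}$$

The *dyadic* segments are those obtained from $[0,\ell]$ by repeated halving. The two halves of a dyadic segment are its *children*. The dyadic segments contained in a dyadic segment $I$ have total length at most $L|I|$.

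Fix $r\in\{1,\dots,W\}$. The following notions depend on $r$ and $\lambda$.

- A dyadic segment is *rich* if it has length one or rank greater than $r$, and *poor* otherwise. By (1), the children of a rich segment are rich.
- A poor segment $H$ is *minimal* if both its children are rich. Its *gate* is the set $S_H(x)$, where $x$ is the first interior layer with $|S_H(x)|=\rho_H(\lambda)$. Such a layer exists, because $|H|\ge2$ and all $W$ nodes are used in the end layers.
- The gates of a poor segment $I=[a,b]$ are the gates of the minimal poor segments contained in it. They lie in layers $a<x_1<\dots<x_k<b$, with $k\ge1$, and cut $I$ into $k+1$ *stretches*. These are the two end stretches and the *links* $[x_i,x_{i+1}]$.
- If both gates of a link have exactly $r$ nodes, its *guide* is the bijection between them that minimizes the sum of the distances of the matched pairs. Ties are broken by a fixed order of the bijections.
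- For a path meeting every gate of $I$, a link is a *deviation* if it has no guide, or if the nodes of the path in its two gates are not matched by the guide.

As an illustration, let $W=r=2$ and view the trellis as two rows. Suppose that staying in a row is free and that changing rows has positive cost. Then the gates are the odd-numbered layers and every guide stays in the rows. A geodesic has at most one deviation, although its position may vary with $\lambda$. The next lemma shows that this picture is typical.

**Lemma 3.3.** Let $I$ be a dyadic segment with $|I|\ge2$ and $\rho_I(\lambda)=r$. Then every gate of $I$ has $r$ nodes. Every path in the table of $I$ meets all the gates and has at most $J=W^4W!$ deviations.

*Proof.* A gate has at most $r$ nodes. By (1), the gate in layer $x_i$ contains $S_I(x_i)$, which has at least $r$ nodes. So the two sets are equal, and only the bound on deviations remains to be proved.

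Partition the $W^2$ paths of the table according to their node in layer $x_i$, and denote this partition by $\Pi_i$. By (G1), the layers in which two given paths meet are consecutive. Thus $\Pi_i\ne\Pi_{i+1}$ holds for at most $2\binom{W^2}{2}\le W^4-1$ links. The other links form at most $W^4$ runs, along each of which the partition is constant.

Consider one run. Paths in the same class coincide on it, so the table restricts to $r$ geodesics $Q_1,\dots,Q_r$. They are node-disjoint, since the table uses at least $r$ nodes in every layer. In each gate of the run, give the label $j$ to the node of $Q_j$. The guide of each link then becomes a permutation of $\{1,\dots,r\}$. Call the link *twisted* if this permutation is not the identity. Within the run, only twisted links can be deviations.

In a twisted link, compare the $r$ geodesics prescribed by the guide with the parts of $Q_1,\dots,Q_r$ in that link. The edges of node-disjoint paths can be arranged into paths across the link in only one way, so the two families have different edge multisets. Their costs therefore differ, and the family prescribed by the guide is strictly cheaper.

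Suppose that the run contains $r!$ twisted links. Among the $r!+1$ initial products of their permutations, including the empty product, two are equal. Hence some nonempty block of successive twisted links has the identity as its product. Reroute the $r$ paths according to the guides in the links of this block, keeping the old edges everywhere else. We obtain $r$ paths with the same pairs of end nodes as $Q_1,\dots,Q_r$ and a smaller total cost. This is impossible, as the $Q_j$ are geodesics.

A path of the table thus has at most $(W^4-1)+W^4(r!-1)<J$ deviations. □

In the next two lemmas we assume, for some $M\ge1$, that

$$\text{every dyadic segment }I\text{ has at most }M|I|\text{ tables of rank greater than }r.\tag{2}$$

The *skeleton* of a dyadic segment $I$ at $\lambda$ records which dyadic segments contained in $I$ are poor. If $I$ is poor, it also records its gates, the tables of its stretches and the guides of its links.

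**Lemma 3.4.** Assume (2). There is a number $z=O(ML^{3+\log W})$ with the following property. For every dyadic segment $I$, the parameter line has a partition $\mathcal Z_I$ into at most $z|I|$ intervals on which the skeleton of $I$ is constant. Moreover, $\mathcal Z_I$ refines the partitions of the children of $I$.

*Proof.* For each dyadic $H\subseteq I$ and each of its tables of rank greater than $r$, cut the line at both ends of the interval on which that table occurs. By (2), this gives at most $1+2ML|I|$ intervals. On each of them, the set of rich segments in $I$ is constant, and so are their tables. Here we use that a segment of length one has only one table.

Take one such interval on which $I$ is poor. Call a stretch of $I$ *exposed* if it is an end stretch or a link joining gates in different children of $I$. There are at most three exposed stretches. Their gates come from at most four minimal poor segments, which stay the same throughout the interval. We subdivide the interval in three steps.

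First, each of these minimal segments has two rich children, so it has $O(1)$ tables by Lemma 3.2. After a subdivision into $O(1)$ intervals, their gates are constant, and hence so are the positions of the exposed stretches.

Second, a stretch is a concatenation of at most $2L$ dyadic segments. All of them are rich, because a poor segment has a gate in an interior layer and a stretch does not. By Lemma 3.2, a further subdivision into $O(L^{1+\log W})$ intervals makes the tables of the exposed stretches constant.

Third, if there is an exposed link with a guide, this guide is now the first minimizer among at most $W!$ affine functions. A subdivision into at most $W!$ intervals makes it constant.

Denote the resulting partition of the line by $\mathcal Y_I$. It has $O(ML^{2+\log W}|I|)$ members. Let $\mathcal Z_I$ be the common refinement of the partitions $\mathcal Y_H$ over all dyadic $H\subseteq I$. It has the required size and refines the partitions of the children. Every gate of $I$ is fixed by the partition of its own minimal segment. Every link of $I$ is exposed in the smallest dyadic segment containing it. So the whole skeleton is constant on each member of $\mathcal Z_I$. □

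If $I$ is poor at $\lambda$, a *$j$-trace* of $I$ is a geodesic that runs from the first gate of $I$ to the last, meets every gate and has at most $j$ deviations. If there is only one gate, a trace is a single node of it. Let $P_j(I)$ be the number of pairs $(Z,Q)$ such that $Z\in\mathcal Z_I$ and $Q$ is a $j$-trace of $I$ for some $\lambda\in Z$.

**Lemma 3.5.** Assume (2), and put $z_j=Wz(6W^4L)^j$. Then $P_j(I)\le z_j|I|$ for every $j\ge0$ and every dyadic segment $I$.

*Proof.* We use induction on $j$. On a fixed $Z$, a $0$-trace is determined by its first node, so $P_0(I)\le Wz|I|$.

Let $j\ge1$. Segments of length one have no traces, so suppose that $I$ has children $I_1$ and $I_2$. Define $P'_j(I_i)$ in the same way as $P_j(I_i)$, but with the finer partition $\mathcal Z_I$ in place of $\mathcal Z_{I_i}$. Pass from one partition to the other by inserting division points one at a time. By (G2) and the uniqueness of geodesics, at most one trace for each pair of end nodes is counted on both sides of a new point. Therefore

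$$P'_j(I_i)\le P_j(I_i)+W^2z|I|,\tag{3}$$

and the same holds with $j-1$ in place of $j$.

Fix $Z\in\mathcal Z_I$ on which $I$ is poor. If both children are rich, there are at most $W$ traces. If exactly one child is poor, the traces of $I$ are those of that child. If both are poor, a $j$-trace $Q$ of $I$ consists of a trace $Q_1$ of $I_1$, a geodesic across the middle link, and a trace $Q_2$ of $I_2$. There are three cases.

(a) $Q_1$ has $j$ deviations. Then the rest of $Q$ follows the guides, so $Q$ is determined by $Z$ and $Q_1$.

(b) $Q_2$ has $j$ deviations. Guides are bijections and can be followed backwards, so $Q$ is determined by $Z$ and $Q_2$.

(c) Both $Q_1$ and $Q_2$ are $(j-1)$-traces. Fix their four end nodes, which also fixes the middle part of $Q$. The candidates for $Q_1$ are geodesics on pairwise disjoint intervals, and so are the candidates for $Q_2$. The number of pairs occurring at a common $\lambda$ is thus at most the total number of candidates. When we sum over the end nodes, each candidate is counted at most $W^2$ times.

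Summing over $Z$, we obtain

$$P_j(I)\le Wz|I|+\sum_{i=1}^{2}\big(P'_j(I_i)+W^2P'_{j-1}(I_i)\big).$$

By (3), the induction hypothesis and $z\le z_{j-1}$, it follows that

$$P_j(I)\le P_j(I_1)+P_j(I_2)+6W^4z_{j-1}|I|.$$

Expanding this recurrence over at most $L$ levels gives $P_j(I)\le6W^4Lz_{j-1}|I|=z_j|I|$. □

*Proof of Theorem 3.1.* Statement (2) holds for $r=W$ with $M=1$, since no rank exceeds $W$. Suppose that it holds for some $r\ge1$ and some $M$.

Let $I$ be dyadic with $|I|\ge2$, and consider a path in a table of $I$ of rank exactly $r$. By Lemma 3.3, its part between the first and last gates is a $J$-trace. The tables of the end stretches belong to the skeleton. So the path is determined by a pair counted in $P_J(I)$ and by its two end nodes. By Lemmas 3.2(i) and 3.5, the number of tables of rank $r$ is at most

$$W^2z_J|I|=O(ML^{J+3+\log W}|I|)=O(ML^{2J}|I|).$$

A segment of length one has a single table. Hence (2) holds for $r-1$, with $M$ multiplied by $O(L^{2J})$. After $W$ such steps we find that $[0,\ell]$ has $O(\ell L^{2WJ})=O(\ell L^C)$ tables in all. A table determines the affine expression of each distance, so this bounds the number of pieces.

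The algorithm is the usual divide-and-conquer scheme, as in [5, 6], and it needs no perturbation. Pad the original trellis to a length that is a power of two. For every dyadic segment and every pair of nodes in its end layers, store the distance as a sorted list of pieces, or as $+\infty$. Compute it from the children by

$$d(u,u')=\min_y\big(d(u,y)+d(y,u')\big),$$

where $y$ ranges over the middle layer. The sum or minimum of two such functions is found in time linear in their sizes. By the bound just proved, a segment $I$ takes $O(|I|L^C)$ operations, and the total is $O(\ell L^{C+1})$. □

Every stored coefficient is a sum of input coefficients, and every breakpoint is the intersection of two lines with such coefficients. The algorithm is therefore strongly polynomial. If each piece keeps pointers to the two pieces from which it arose, a corresponding shortest path can be recovered in $O(\ell)$ steps.

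## 4. MINIMUM CUTS IN NARROW NETWORKS

**Theorem 4.1.** For every $w$ there is a constant $C_w$ with the following property. In every parametric network of pathwidth at most $w$ with $n\ge2$, the function $v$ has $O(n\log^{C_w}n)$ pieces. It can be computed by a deterministic strongly polynomial algorithm with $O(n\log^{C_w+1}n)$ operations. The implied constants depend only on $w$.

*Proof.* For fixed $w$, a path decomposition of width at most $w$ can be found in linear time [2]. Number the inner vertices $x_1,\dots,x_n$ in the order of their first appearance in it. Let $B_i$ be the set of those vertices among $x_1,\dots,x_i$ that have a neighbour $x_j$ with $j>i$, and put $D_i=B_{i-1}\cup\{x_i\}$. The set $D_i$ lies in the first bag containing $x_i$, so $|D_i|\le w+1$. Also $B_i\subseteq D_i$. Put $D_0=\emptyset$.

Build a trellis whose $i$th layer consists of the subsets of $D_i$. Join $Y\subseteq D_{i-1}$ to $Y'\subseteq D_i$ if they agree on $B_{i-1}$. The cost of this edge is the total capacity of those arcs between $x_i$ and $B_{i-1}\cup\{s,t\}$ that leave $Y'\cup\{s\}$. Finally, join all nodes of layer $n$ to one new node. These last edges have the capacity of $(s,t)$ as their cost, or zero if this arc is absent.

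Paths through the trellis correspond bijectively to sets $X$ with $s\in X$ and $t\notin X$. Every arc of $\delta^+(X)$ is paid for exactly once. So $v$ agrees on its domain with a distance in a trellis of length $n+1$ and width $2^{w+1}$, and Theorem 3.1 applies. □

Once $v$ is known, the least parameter value admitting a flow of any prescribed size, which is the quantity sought in [4], is found by binary search in $O(\log n)$ operations. A minimum cut for any given $\lambda$ is recovered in $O(n)$ operations.

Nested cuts give $O(n)$ pieces. This cannot be matched exactly in our setting.

**Theorem 4.2.** There are arbitrarily large networks of pathwidth one for which $v$ has $\Omega(n\alpha(n))$ pieces. In them, every parametrized arc has capacity $c_e\lambda$ with $c_e>0$.

*Proof.* Wiernik and Sharir [19] constructed $q$ line segments in the plane whose lower envelope consists of $\Omega(q\alpha(q))$ subsegments. We may assume that they are in general position and lie in the half-plane $\lambda>0$. Extend the $i$th segment to a continuous function $f_i$ by two steep upward rays. If the rays are steep enough, $f=\min_if_i$ retains a part of each subsegment of the envelope. Thus $f$ has $\Omega(q\alpha(q))$ breakpoints in a bounded range of positive $\lambda$.

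For $i<q$, the function $f_{i+1}-f_i$ has at most four breakpoints. Write it as $A_i-B_i$, where $A_i$ and $B_i$ are nonnegative combinations of $1$, $\lambda$ and the functions $\min\{\lambda,\tau\}$, with $\tau$ ranging over these breakpoints.

Take vertices $x_1,\dots,x_{q-1}$ and arcs $(x_{i+1},x_i)$ of a large constant capacity. Represent the constant and linear terms of $A_i$ by arcs from $x_i$ to $t$. Represent a term $\kappa\min\{\lambda,\tau\}$ by a path from $x_i$ to $t$ through a new vertex, with capacities $\kappa\lambda$ and $\kappa\tau$. Represent $B_i$ in the same way between $s$ and $x_i$. The inner graph is a path with pendant vertices, so it has pathwidth one, and $n=\Theta(q)$.

In the range considered, the source side of a minimum cut meets the path in a prefix $x_1,\dots,x_j$, where $0\le j<q$. The best cut with this prefix has capacity

$$\sum_{i\le j}A_i+\sum_{i>j}B_i=\sum_iB_i+f_{j+1}-f_1.$$

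Hence $v=f-f_1+\sum_iB_i$, which differs from $f$ by a function with $O(q)$ breakpoints. □

We now show that pathwidth cannot be replaced by treewidth. As in Carstensen's example [3], the minimum cuts will count in binary. Capacities of rapidly decreasing magnitude make the cut evaluate a circuit, in the spirit of [10]. The underlying graph is a blown-up binomial tree, of the kind familiar from lower bounds for greedy colouring (cf. [12]).

**Theorem 4.3.** For all integers $k,d\ge1$ there is a network with $n=k2^d$ inner vertices and treewidth at most $3k-1$ for which $v$ has at least $(n/k)^k$ pieces in $[0,1]$. Every parametrized arc is incident with $s$ or $t$ and has capacity $c_e\lambda$ with $c_e>0$.

*Proof.* Take the rooted tree in which the root has order $d$ and a node of order $j$ has one child of each order $1,\dots,j-1$. It has $2^{d-1}$ nodes. Replace each node of order $j$ by $2k$ vertices: one *positive* and one *negative* vertex of each *level* $i$ with $(j-1)k<i\le jk$.

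Let $x$ be a vertex of level $i$. For every $h<i$ there is exactly one vertex of level $h$ and of the opposite sign in the node of $x$ or in one of its children. Call it the $h$th *input* of $x$. Put $q=kd$ and $\varepsilon=2^{-q-2}/n$, and give $x$ the following arcs:

- an arc from its $h$th input, of capacity $\varepsilon^i2^{-h}$, for each $h<i$;
- if $x$ is positive, arcs $(s,x)$ and $(x,t)$ of capacities $\varepsilon^i\lambda$ and $\varepsilon^i(1-2^{-i})$;
- if $x$ is negative, arcs $(s,x)$ and $(x,t)$ of capacities $\varepsilon^i2^{-i}$ and $\varepsilon^i\lambda$.

Let $U^+_\mu$ and $U^-_\mu$ be the sets of positive and negative vertices of a node $\mu$, and give $\mu$ the bag $U^+_\mu\cup U^-_\mu$. On the tree edge from $\mu$ to a child $\nu$, insert the bags

$$U^+_\mu\cup U^-_\mu\cup U^+_\nu\qquad\text{and}\qquad U^+_\mu\cup U^+_\nu\cup U^-_\nu,$$

in this order. The result is a tree decomposition of width at most $3k-1$.

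For $\beta\in\{0,1\}^q$, put

$$\lambda_\beta=\sum_{i=1}^q\beta_i2^{-i}+2^{-q-1},\qquad\Delta_i=\lambda_\beta-\sum_{h<i}\beta_h2^{-h}-2^{-i}.$$

Then $|\Delta_i|\ge2^{-q-1}$, and $\Delta_i>0$ if and only if $\beta_i=1$. Let $X$ determine a minimum cut at $\lambda_\beta$. We claim that a positive vertex of level $i$ belongs to $X$ exactly when $\beta_i=1$, and a negative one exactly when $\beta_i=0$.

Assume this for the levels below $i$, and let $x$ have level $i$. Substituting the known positions of its inputs, we get

$$c_{\lambda_\beta}(\delta^+(X\cup\{x\}))-c_{\lambda_\beta}(\delta^+(X\setminus\{x\}))=\begin{cases}-\varepsilon^i\Delta_i+\eta&\text{if }x\text{ is positive},\\ \phantom{-}\varepsilon^i\Delta_i+\eta&\text{if }x\text{ is negative}.\end{cases}$$

Here $\eta$ comes from the arcs leading from $x$ to higher levels, so $0\le\eta\le n\varepsilon^{i+1}<\varepsilon^i|\Delta_i|$. The sign of the difference is therefore decided by $\Delta_i$, which proves the claim.

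Thus the minimum cut at each $\lambda_\beta$ is unique, and different $\beta$ give different cuts. By uniqueness, their capacities are distinct affine functions, and each agrees with $v$ near its own $\lambda_\beta$. Hence $v$ has at least $2^q=(n/k)^k$ pieces. □

These results determine which minor-closed shapes of a network can be thickened without raising the exponent. For a class $\mathcal G$ of graphs, say that a network has *shape in $\mathcal G$ and thickness $k$* if its inner vertices can be divided into groups of size at most $k$ so that identifying each group to one vertex, and discarding loops and parallel edges, gives a member of $\mathcal G$.

**Corollary 4.4.** Let $\mathcal G$ be closed under taking minors.

(i) If some forest does not belong to $\mathcal G$, then for every fixed $k$, networks with shape in $\mathcal G$ and thickness $k$ have at most $n(\log n)^{O(1)}$ pieces.

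(ii) Otherwise, for every $k$, there are arbitrarily large networks with shape in $\mathcal G$ and thickness $2k$ that have at least $(n/k)^k$ pieces.

*Proof.* Graphs excluding a fixed forest as a minor have bounded pathwidth [16]. Replacing vertices by groups multiplies bag sizes by at most $k$, so (i) follows from Theorem 4.1. The networks of Theorem 4.3 are trees thickened by the factor $2k$, which gives (ii). □

## 5. CONCLUSION

Bounded pathwidth keeps the parametric maximum flow function near-linear in size and in computation time, wherever the parametrized arcs lie and whatever their slopes are. No nesting of cuts is needed. Theorem 3.1 applies equally to every additive optimization problem whose solutions are the paths of a trellis of bounded width. For bounded treewidth, the polynomial bounds known before are optimal up to a constant factor in the exponent.

The following questions are not settled here.

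- Our constant $C_w$ is doubly exponential in $w$, while the lower bound of Theorem 4.2 is only $\Omega(n\alpha(n))$. Is there an upper bound $f(w)\,n\log^cn$ with an absolute constant $c$?
- Our proof relies on the order of the parameter line. For fixed pathwidth and a fixed number $p\ge2$ of parameters, is the number of linear regions at most $n^{p+o(1)}$?
- For treewidth $w$, the exponent lies between $\lfloor(w+1)/3\rfloor$ and $w+O(1)$. What is its exact value?
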